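# Offline Reward Compatibility: From Identifiability to Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best and worst (non)compatibilities of Lazzati, Mutti and Metelli (2025) describe what an infinite batch dataset reveals about a reward. We ask whether they are as cheap to learn as the (non)compatibility is under full coverage. In Linear MDPs they are not. With three features and well-conditioned data that identify the value of every policy, classifying one reward can require $\Omega(S/\log S)$ trajectories, where $S$ is the number of states. For simplex features we prove a dichotomy: the cost is independent of $S$ if the covered feature subspace is a lattice, and nearly linear in $S$ otherwise. In tabular MDPs partial coverage has no such price, and we determine the minimax rate, $\widetilde\Theta(H^2(S+H)/(\epsilon^2d_{\min}))$.

**Keywords:** Inverse Reinforcement Learning, Offline Learning, Partial Identification, Linear MDPs, Sample Complexity

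## 1 Introduction

Inverse Reinforcement Learning (IRL) looks for rewards that explain the behavior of an expert (Ng and Russell, 2000). Since many rewards do, much of the theory aims at the whole feasible set (Metelli et al., 2021). Lazzati et al. (2025) show that the cost of learning this set grows with the number of states, even in Linear MDPs. They replace it with the *(non)compatibility* of a reward, which is the expert's suboptimality under that reward. With online exploration, this target has a cost that depends on the feature dimension and not on the number of states.

A batch dataset may determine only part of the dynamics. For this case the same authors introduce the *best* and *worst* (non)compatibility, the extreme values consistent with infinite data. They estimate both in tabular MDPs and leave Linear MDPs aside, because their notion of coverage is tabular. The range of consistent values, however, makes sense in every model class. This suggests the following question.

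*Partial coverage limits what can be identified. Does it also make what remains identifiable more expensive to learn?*

One might expect that it does not, since regression handles the covered feature directions and the data seem silent about the others. But transition probabilities are nonnegative, and this constraint can determine uncovered directions exactly. We show that extracting this information can take almost one sample per state.

**Contributions.**

- We prove that offline compatibility does not scale to large Linear MDPs, even when its best and worst values coincide (Section 3).
- For simplex features, we characterize the covered subspaces that avoid this obstruction, and we match the lower bound up to a factor $\log S$ for all the others (Section 4).
- We settle the tabular rate. For $S\ge H$, it improves the bound of Lazzati et al. (2025) by a factor $H^2$, and the bound from the reward-free analysis of Ménard et al. (2021) by a factor $H$ (Section 5).

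| Setting | Lazzati et al. (2025) | This paper |
|---|---|---|
| Simplex features, lattice coverage | none | independent of $S$ |
| Simplex features, other coverage | none | $\Omega(S/\log S)$ and $O(S)$ |
| Tabular | $\widetilde O\big(\frac{H^4S}{\epsilon^2d_{\min}}\big)$ | $\widetilde\Theta\big(\frac{H^2(S+H)}{\epsilon^2d_{\min}}\big)$ |

*Table 1: Trajectories needed for the dynamics. The first two rows show only the dependence on $S$.*

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_d$ for the simplex in $\mathbb R^d$, and $e_j$ for its vertices. The symbols $c,C$ denote positive universal constants.

**Markov Decision Processes.** An MDP without reward has a set $\mathcal S$ of $S$ states, $A$ actions, a horizon $H$, an initial state $s_0$, and transitions $p_h(\cdot|s,a)$. We write $p_hV(s,a)=\sum_{s'}p_h(s'|s,a)V(s')$. Rewards depend on the stage and lie in $[-1,1]$. The utility of a policy is $J^\pi(r;p)$, the optimal utility is $J^*(r;p)$, and the optimal value function is $V^*_h(\cdot;p,r)$.

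**Linear MDPs.** For a known feature map $\phi$, a Linear MDP satisfies $p_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle$ and $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$ (Jin et al., 2020b). We use *simplex features*: $\phi(s,a)\in\Delta_d$, and every vertex is the feature of some pair (cf. Yang and Wang, 2019). The valid $\mu_h$ are then the $d$-tuples of probability distributions on $\mathcal S$, and the valid $\theta_h$ form $[-1,1]^d$. These models satisfy the norm bounds of Lazzati et al. (2025), so our lower bound applies to their class. Tabular MDPs are the case of one-hot features, with $d=SA$.

**Offline compatibility.** The learner receives $\tau^E$ trajectories of an expert $\pi^E$ and $\tau^b$ trajectories of a behavioral policy $\pi^b$. Let $\mathcal Z$ be the set of triples $(s,a,h)$ that $\pi^b$ visits with positive probability, and $d_{\min}$ the least such probability. Let $[p]$ contain the models of the class that agree with $p$ on $\mathcal Z$.

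The (non)compatibility is $\mathcal C(r)=J^*(r;p)-J^{\pi^E}(r;p)$. Its best and worst versions are its minimum and maximum over $[p]$. We assume that $\pi^E$ stays in $\mathcal Z$, so that

$$\mathcal C^b(r)=\min_{q\in[p]}J^*(r;q)-J^{\pi^E}(r;p),\qquad \mathcal C^w(r)=\max_{q\in[p]}J^*(r;q)-J^{\pi^E}(r;p).\tag{1}$$

An algorithm is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, it estimates both quantities within $\epsilon$ for all rewards simultaneously. Throughout, $\epsilon\in(0,H]$.

In a Linear MDP, let $\Sigma_h=\mathbb E_{\pi^b}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. Its range $U_h$ is the *covered subspace*, with orthogonal projection $\Pi_h$. Let $\lambda$ be the least nonzero eigenvalue among the $\Sigma_h$. A model $\mu'$ belongs to $[p]$ exactly when $\Pi_h\mu'_h(s)=\Pi_h\mu_h(s)$ for all $s,h$.

**The expert's utility.** We estimate $J^{\pi^E}$ by the sample mean. Its error, uniformly over rewards, is at most the sum over stages of the $\ell_1$ errors of the empirical mean features. This sum has expectation at most $H\sqrt{d/\tau^E}$, and one trajectory changes it by at most $2H/\tau^E$. By McDiarmid's inequality,

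$$\tau^E\ge CH^2\big(d+\log(1/\delta)\big)/\epsilon^2\tag{2}$$

suffices. After rescaling $\epsilon$ and $\delta$, our upper bounds therefore only need to control the minimum and the maximum in (1).

## 3 Limitations of Offline Compatibility in Linear MDPs

In this section we first show that nonnegativity can identify uncovered directions. We then show that these directions cannot be learned efficiently.

### 3.1 Identification beyond the covered subspace

**Definition 1 (Lattice).** A subspace $U\subseteq\mathbb R^d$ is a *lattice* if it has a basis of probability vectors with pairwise disjoint supports.

The whole space is a lattice, and so is every covered subspace of a tabular MDP.

Let $U$ be any subspace spanned by probability vectors, with projection $\Pi$. Put $c_j=\Pi e_j$ and $\omega_j=\|c_j\|_2$. Group the indices with $c_j\ne0$ into classes according to the direction $c_j/\omega_j$. For each class $G$, define

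$$v_G=\frac{\sum_{j\in G}\omega_je_j}{\sum_{j\in G}\omega_j}\in\Delta_d,\qquad\text{and set}\qquad\gamma(U)=\max_G\min_{f\in U}\|v_G-f\|_1 .$$

Every $f\in U$ has coordinates $f_j=\langle f,c_j\rangle$, so $U\subseteq\operatorname{span}\{v_G\}$. If $\gamma(U)=0$, equality holds and $U$ is a lattice. Hence $\gamma(U)>0$ whenever $U$ is not a lattice.

**Lemma 2 (Identification).** Let $\mu,\mu'$ be $d$-tuples of distributions with $\Pi\mu(s)=\Pi\mu'(s)$ for all $s$. If the components of $\mu$ have disjoint supports, then $\langle v_G,\mu'(s)\rangle=\langle v_G,\mu(s)\rangle$ for all $G$ and $s$.

*Proof.* Let $y(s)=\sum_j\mu_j(s)c_j=\sum_j\mu'_j(s)c_j$. Disjointness and the triangle inequality give

$$\sum_j\omega_j=\sum_s\|y(s)\|_2\le\sum_s\sum_j\mu'_j(s)\omega_j=\sum_j\omega_j .$$

The triangle inequality is thus tight at each $s$, so every nonzero term $\mu'_j(s)c_j$ is a positive multiple of $y(s)$. It follows that $\sum_{j\in G}\omega_j\mu'_j(s)$ equals $\|y(s)\|_2$ if $y(s)$ has the direction of $G$, and zero otherwise. The same is true of $\mu$. ∎

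### 3.2 The cost of learning what is identified

**Theorem 3 (Identifiable but not efficiently learnable).** Let $f_1,\dots,f_k\in\Delta_d$ be linearly independent. Suppose their span $U$ is not a lattice, and let $\gamma=\gamma(U)$. For $H\ge2$ and $S\ge Cd$, there is a family of Linear MDPs with $S$ states and $d$ actions, sharing known $\phi,\pi^b,\pi^E$ and a known reward $r$, with the following properties.

1. $\Sigma_1=\frac1k\sum_af_af_a^\top$, and $\Sigma_h\succeq I/(2d)$ for $h\ge2$.
2. Every policy has the same trajectory law under all models in $[p]$. In particular, $\mathcal C^b=\mathcal C=\mathcal C^w$.
3. Any algorithm that distinguishes $\mathcal C(r)=0$ from $\mathcal C(r)\ge\gamma(H-1)/2$ with probability at least $3/4$ needs
$$\tau^b+\tau^E\ge\frac{c\,S}{d\log S}.$$

For example, take $f_1=(\frac12,\frac12,0)$ and $f_2=(\frac12,0,\frac12)$. The classes are singletons and $U^\perp$ is spanned by $(1,-1,-1)$, so $\gamma=1$. In the construction below, $\lambda=1/8$. One missing direction at one stage therefore makes even an error of order $H$ expensive to achieve.

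This behavior is typical. For $2\le k<d$ and generic $f_1,\dots,f_k$, the classes are singletons and $U$ is not a lattice.

The proof uses moment matching with Chebyshev polynomials, as in lower bounds for support size estimation (Wu and Yang, 2019).

**Lemma 4.** For every integer $K\ge1$ there is a random pair $(t,\zeta)\in[1,5K^2]\times\{\pm1\}$ such that $\mathbb E[t(\zeta-\frac12)]\ge\frac17$ and $\mathbb E[t^m\zeta]=0$ for $2\le m\le K+1$.

*Proof.* Let $R=4K^2+1$ and $P(t)=T_K\big(\frac{R+1-2t}{R-1}\big)$, where $T_K$ is the Chebyshev polynomial. Let $t_0<\dots<t_K$ be the points of $[1,R]$ where $P(t_i)=(-1)^i$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange polynomial on these nodes. Then $\sum_i\ell_i=1$ and $\sum_i\ell_it_i^m=0$ for $1\le m\le K$. Since $\ell_i$ has sign $(-1)^i$,

$$\sum_i|\ell_i|=P(0)=T_K\Big(1+\frac1{2K^2}\Big)\le T_K\big(\cosh\tfrac1K\big)=\cosh1 .$$

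Take $(t,\zeta)=(t_i,(-1)^i)$ with probability proportional to $|\ell_i|/t_i$. The stated moments vanish, and $\mathbb E[t\zeta]\ge\mathbb E[t]/\cosh1$. Finally, $t\ge1$ and $1/\cosh1-\frac12>\frac17$. ∎

*Proof of Theorem 3.* By duality between $\ell_1$ and $\ell_\infty$, there are $v=v_G$ and $g\in U^\perp$ with $\|g\|_\infty\le1$ and $\langle v,g\rangle=\gamma$. Note that $k<d$.

**Instances.** Let $N=\lfloor(S-1)/(2d)\rfloor$. The states are $s_0$ and the triples $(i,l,b)\in[N]\times[d]\times\{\pm1\}$. Any remaining state is unreachable and has feature $e_1$. We call $i$ the group of a state and $b$ its sign, and we read indices in $[d]$ modulo $d$. The features are as follows.

- At $s_0$, action $a\le k$ has feature $f_a$, and the other actions have feature $v$.
- At a positive state, every action has feature $e_1$.
- At a negative state, action $a$ has feature $e_{\max(a,2)}$.

At stages $h\ge2$, component $1$ of $\mu_h$ is a point mass at a fixed positive state. The other components are point masses at a fixed negative state. Thus the sign never changes. Set $\theta_1=0$ and $\theta_h=(1,-1,\dots,-1)$ for $h\ge2$, so that the return is $(H-1)b$.

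The policy $\pi^b$ is uniform on $[k]$ at stage $1$ and uniform on $\{2,\dots,d\}$ afterwards. The expert plays action $1$ at stage $1$ and action $2$ afterwards.

Only the first transition is unknown. Each group has a weight $t_i\ge1$, a bias $\xi_i\in\{\pm1\}$, and a shift $z_i\in[d]$. With $W=\sum_it_i$, set

$$\mu_{1,j}(i,l,b)=\frac{t_i}{W}\,\mathbf 1\{l=j+z_i\}\,\frac{1+b\,\xi_ig_j}{2}.$$

These are distributions with disjoint supports. A first action with feature $f$ gives $\mathbb E[b]=\langle f,g\rangle\bar\xi$, where $\bar\xi=\sum_it_i\xi_i/W$.

Covered actions give $\mathbb E[b]=0$, which proves property 1. Lemma 2 identifies the transition of every action at $s_0$, and later stages are fully covered, which proves property 2. Moreover,

$$\mathcal C(r)=\gamma(H-1)\max\{\bar\xi,0\}.$$

**Two priors.** Let $K=\lceil\log_2(10N)\rceil$. Under hypothesis $\sigma\in\{\pm1\}$, draw the pairs $(t_i,\zeta_i)$ from Lemma 4 and the shifts uniformly, all independently. Set $\xi_i=\sigma\zeta_i$.

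By Chebyshev's inequality, $\sum_it_i(\zeta_i-\frac12)\ge0$ except with probability $O(K^4/N)$. On this event $\sigma\bar\xi\ge\frac12$, so a correct answer in property 3 reveals $\sigma$.

**Poissonization.** Let $n=N/(120K)$, and suppose that an algorithm succeeds with $\tau^b+\tau^E\le n/2$. Given the instance, draw the two dataset sizes independently from a Poisson law of mean $nW/N\ge n$. Both exceed $n/2$ except with probability $O(1/n)$. For $N$ above a universal constant, the algorithm then gives a test for $\sigma$ with error at most $1/3$ under each hypothesis.

All transitions after the first have a known law, so the counts of first transitions are sufficient. Given the instance, they are independent Poisson variables. In the dataset of policy $\pi\in\{\pi^b,\pi^E\}$, the count for action $a\le k$ and state $(i,l,b)$ has mean

$$\frac nN\,t_i\,\pi_1(a|s_0)\,(f_a)_{l-z_i}\,\frac{1+b\,\xi_ig_{l-z_i}}2.\tag{3}$$

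Let $x$ be the vector of these means for one group. It does not involve $W$, so the groups are independent under each prior. Also $\|x\|_1=2nt_i/N\le K/12$.

**Matching moments.** Consider a monomial of degree $m$ in $x$. Its average over $z_i$ has the form $t_i^m(\alpha+\beta\xi_i)$ for some constants $\alpha,\beta$. Its expectations under the two priors therefore differ by $2\beta\,\mathbb E[t^m\zeta]$. This difference vanishes for all $m\le K$:

- For $m=0$, we have $\beta=0$.
- For $m=1$, averaging (3) over $z_i$ shows that $\beta$ is a multiple of $\langle f_a,g\rangle=0$.
- For $2\le m\le K$, Lemma 4 applies.

Given $x$, a vector of counts $\mathbf n$ has probability $\sum_{u\ge0}(-\|x\|_1)^ux^{\mathbf n}/(u!\,\mathbf n!)$. Since $x\ge0$, each term is a polynomial in $x$. Summed over all $\mathbf n$, the terms of degree $m$ have total absolute value $(2\|x\|_1)^m/m!$. The two laws of the counts of one group are therefore within total variation distance

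$$\sum_{m>K}\frac{(K/6)^m}{m!}\le\sum_{m>K}2^{-m}=2^{-K}.$$

Over all groups the distance is at most $N2^{-K}\le1/10$. A test with both errors at most $1/3$ requires distance at least $1/3$, a contradiction. ∎

## 4 Learning Offline Compatibility in Linear MDPs

In this section we show that lattices are exactly the subspaces for which the dependence on $S$ disappears.

### 4.1 Algorithm

The algorithm takes a family $\mathcal B$ of sets of states. Let $n=\tau^b$. At each stage $h$, let $(\phi_i,s_i')_{i\le n}$ be the observed features and next states.

1. Compute $\widehat\Sigma_h=\frac1n\sum_i\phi_i\phi_i^\top$ and $\widehat y_h(B)=\frac1n\sum_i\phi_i\mathbf 1\{s'_i\in B\}$.
2. Choose a tuple of distributions $\widehat\mu_h$ that minimizes $\max_{B\in\mathcal B}\|\widehat y_h(B)-\widehat\Sigma_h\widehat\mu_h(B)\|_2$.
3. Given $r$, evaluate (1) over the models $\mu'$ with $\widehat\Sigma_h\mu'_h=\widehat\Sigma_h\widehat\mu_h$ for all $h$, using the sample mean for the expert.

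We take $\mathcal B$ to be either all subsets of $\mathcal S$, or the *level sets* $\{s:\max_a\langle\phi(s,a),w\rangle>0\}$ with $w\in\mathbb R^d$.

### 4.2 Sample Complexity

**Theorem 5 (Upper bounds for simplex features).** Under (2), the algorithm is $(\epsilon,\delta)$-PAC in each of the following cases.

**(a)** Every $U_h$ is a lattice, $u_{\min}$ is the least positive entry in their bases, $\mathcal B$ consists of the level sets, and
$$n\ge\frac{CH^4d}{\lambda^2u_{\min}^2\epsilon^2}\Big(d\log(nA+1)+\log\frac{dH}\delta\Big).$$

**(b)** The $U_h$ are arbitrary, $\mathcal B$ consists of all subsets, and
$$n\ge\frac{C\kappa^2H^4d^3}{\lambda^2\epsilon^2}\Big(S+\log\frac{dH}\delta\Big),$$
where $\kappa\ge1$ depends only on the subspaces $U_h$.

Together with Theorem 3, this leaves only two possible behaviors.

**Corollary 6 (Dichotomy).** Fix a subspace $U$ spanned by probability vectors, $H\ge2$, $A=d$, and sufficiently small $\epsilon,\lambda_0>0$. Consider the instances with $\lambda\ge\lambda_0$ and $U_h\in\{U,\mathbb R^d\}$ for all $h$. If $U$ is a lattice, the least $\tau^b+\tau^E$ of an $(\epsilon,1/4)$-PAC algorithm is bounded independently of $S$. Otherwise it lies between $\Omega(S/\log S)$ and $O(S)$.

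Part (b) needs a stability bound whose constant does not grow with $S$.

**Lemma 7.** For each subspace $U$, with projection $\Pi$, there is $\kappa\ge1$ with the following property. For any tuples of distributions $\mu',\widehat\mu$ on any finite set, there is a tuple of distributions $\nu$ with $\Pi\nu=\Pi\widehat\mu$ and
$$\sum_s\|\nu(s)-\mu'(s)\|_1\le\kappa\sum_s\|\Pi(\widehat\mu(s)-\mu'(s))\|_1 .$$

*Proof.* Hoffman (1952) bounds the distance from a point to a nonempty polyhedron by a constant times the violation of its constraints. The constant depends only on the constraint matrix. Applying this at the origin gives:

(∗) For each matrix $M$ there is $\kappa_M$ such that every $x$ admits an $x'$ with $Mx'=Mx$, with each $x'_j$ between $0$ and $x_j$, and with $\|x'\|_1\le\kappa_M\|Mx\|_1$.

The intersection of $U^\perp$ with a closed orthant is a finitely generated cone. Collect generators of all these cones, scaled so that $\|g\|_1=1$, as the columns of a matrix $M$.

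Let $x(s)=\widehat\mu(s)-\mu'(s)$, and obtain $x'(s)$ from (∗) for the matrix $\Pi$. Then
$$x(s)=x'(s)+\sum_g\alpha_g(s)\,g,\qquad\alpha_g(s)\ge0,$$
with all terms in one closed orthant. Put $\alpha_g=\sum_s\alpha_g(s)$. Since $\sum_sx(s)=0$, we have $M\alpha=-\sum_sx'(s)$. A second use of (∗) gives numbers $\rho_g\in[0,1]$ with
$$\sum_g\rho_g\alpha_g\,g=-\sum_sx'(s),\qquad\sum_g\rho_g\alpha_g\le\kappa_M\sum_s\|x'(s)\|_1 .$$

Define $\nu(s)=\mu'(s)+x'(s)+\sum_g\rho_g\alpha_g(s)g$. Each coordinate lies between those of $\mu'(s)$ and $\widehat\mu(s)$, so it is nonnegative. Each component has total mass one, and $\Pi\nu=\Pi\widehat\mu$. The bound holds with $\kappa=\max\{1,(1+\kappa_M)\kappa_\Pi\}$. ∎

*Proof of Theorem 5.* **Concentration.** Let $\mathcal N$ bound the number of patterns that $\mathcal B$ induces on $n$ states. For all subsets, $\mathcal N\le2^S$. For level sets, a pattern is determined by which of $nA$ linear forms in $w$ are positive, so Sauer's lemma gives $\mathcal N\le(nA+1)^d$.

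We have $\mathbb E\,\widehat y_h(B)=\Sigma_h\mu_h(B)$. Apply symmetrization, Massart's lemma and McDiarmid's inequality to each coordinate of $\widehat y_h$. Apply McDiarmid's inequality also to $\|\widehat\Sigma_h-\Sigma_h\|_F$, whose mean is at most $n^{-1/2}$. Since $\|\mu_h(B)\|_2\le\sqrt d$, with probability $1-\delta$ we get, for all $h$,

$$\|\widehat\Sigma_h-\Sigma_h\|\le\xi,\qquad\max_{B\in\mathcal B}\|\widehat y_h(B)-\widehat\Sigma_h\mu_h(B)\|_2\le\xi,\qquad\xi=C\sqrt{\frac{d\log(2dH\mathcal N/\delta)}n}.$$

Both sample sizes ensure $\xi\le\lambda/2$. The range of $\widehat\Sigma_h$ is contained in $U_h$, so it equals $U_h$, and the nonzero eigenvalues of $\widehat\Sigma_h$ are at least $\lambda/2$. Step 2 then gives

$$\max_{B\in\mathcal B}\|\Pi_h(\widehat\mu_h-\mu_h)(B)\|_2\le\eta:=4\xi/\lambda.\tag{4}$$

**Transfer of models.** Fix $r$ and $\mu'\in[p]$, and let $V=V^*_{h+1}(\cdot;\mu',r)$. At each stage we construct a tuple of distributions $\nu_h$ with

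$$\Pi_h\nu_h=\Pi_h\widehat\mu_h,\qquad\max_j|(\nu_{h,j}-\mu'_{h,j})V|\le\epsilon/H.\tag{5}$$

The Bellman equations then give $|J^*(r;\nu)-J^*(r;\mu')|\le\epsilon$. The construction uses only (4), which is symmetric in $\mu$ and $\widehat\mu$. Hence the true and estimated minima are $\epsilon$-close, and so are the maxima.

**Case (a).** Let $u$ be a basis vector of the lattice $U_h$. Define the distributions $q=\langle u,\mu_h\rangle=\langle u,\mu'_h\rangle$ and $\widehat q=\langle u,\widehat\mu_h\rangle$.

The function $V$ has the form $\max_a\langle\phi(\cdot,a),w\rangle$, and the coordinates of each feature sum to one. So every set $\{V>t\}$ is a level set, and (4) gives $|q(V>t)-\widehat q(V>t)|\le\eta$ for all $t$. Since $|V|\le H$, the quantile coupling gives $X\sim q$ and $\widehat X\sim\widehat q$ with $\mathbb E|V(X)-V(\widehat X)|\le2H\eta$.

Because $q=\sum_ju_j\mu'_{h,j}$, we can add a label $I\sim u$ such that $X$ has law $\mu'_{h,j}$ given $I=j$. For $j$ in the support of $u$, let $\nu_{h,j}$ be the law of $\widehat X$ given $I=j$. Then
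$$\langle u,\nu_h\rangle=\widehat q,\qquad|(\nu_{h,j}-\mu'_{h,j})V|\le2H\eta/u_j.$$

The supports of the basis vectors are disjoint, so these definitions do not conflict. For $j$ outside all supports, keep $\nu_{h,j}=\mu'_{h,j}$. Thus (5) holds if $\eta\le\epsilon u_{\min}/(2H^2)$, which the sample size guarantees.

**Case (b).** Apply (4) to the sets on which a given coordinate of $\Pi_h(\widehat\mu_h-\mu_h)$ is positive or negative. This gives $\sum_s\|\Pi_h(\widehat\mu_h-\mu'_h)(s)\|_1\le2d\eta$. Lemma 7 provides $\nu_h$ with error at most $2dH\kappa\eta$ in (5). The sample size makes this at most $\epsilon/H$. ∎

## 5 Learning Offline Compatibility in Tabular MDPs

Tabular coverage always gives a lattice, and here we can determine the rate up to logarithmic factors.

### 5.1 Algorithm

We analyze Algorithm 3 of Lazzati et al. (2025), in its version without data splitting. It fixes the empirical transitions on the visited triples. It then computes the minimum and the maximum of $J^*$ over the remaining transitions by extended value iteration.

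### 5.2 Sample Complexity

**Theorem 8 (Minimax rate in tabular MDPs).**

**(a)** Under (2), this algorithm is $(\epsilon,\delta)$-PAC with
$$\tau^b=\widetilde O\Big(\frac{H^2}{\epsilon^2d_{\min}}\Big(S+H+\log\frac1\delta\Big)\Big).$$

**(b)** Let $S,H\ge25$, $A=2$, $\epsilon\le H/64$ and $0<\rho\le1/(4S)$. For any $\tau^E$, an algorithm that is $(\epsilon,1/4)$-PAC on the instances with $d_{\min}=\rho$ needs $\tau^b\ge cH^2(S+H)/(\epsilon^2\rho)$. This holds even if all reachable triples are covered.

Partial and full coverage therefore have the same rate. The rate contains no $H^3S$ term, for the following reason. A value function is determined within about $2^j$ by its values at every $2^j$-th stage. Corrections of size $2^j$ thus have only $SH/2^j$ parameters, while their variances add up to order $H2^j$. The product is $H^2S$ at every scale.

Let $\mathcal E$ be the event that every triple in $\mathcal Z$ is visited at least $n\ge1$ times. For $q\in[p]$, let $\widehat q$ equal the empirical model on visited triples and $q$ elsewhere. The next lemma handles one scale.

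**Lemma 9.** Fix $q\in[p]$, $B>0$, $\eta\in(0,1]$, and functions $W_h:\mathcal S\to[-3B,3B]$. Let $F$ be $2$-Lipschitz with $F''\le-\eta/(32B)$ on $[-3B,3B]$. Define $X_{H+1}=0$ and
$$Z_h=\widehat q_h(F\circ W_{h+1})-F(q_hW_{h+1}),\qquad X_h(s)=\max_a\,(Z_h+\widehat q_hX_{h+1})(s,a).$$
Then, for every $x>0$,
$$\mathbb P\Big(\mathcal E\text{ and }X_1(s_0)>\frac{256B}{n\eta}(H\log A+x)\Big)\le e^{-x}.$$

*Proof.* Let $\beta=\eta/(256B)$. For $s'\sim q_h(\cdot|s,a)$, put $Y=F(W_{h+1}(s'))-F(q_hW_{h+1}(s,a))$, and let $v$ be the variance of $W_{h+1}(s')$. The assumptions on $F$ give
$$|Y|\le12B,\qquad\mathbb EY^2\le4v,\qquad\mathbb EY\le-\eta v/(64B).$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\beta'Y}\le1$ for all $\beta'\in[0,\beta]$.

Let $\mathcal F_h$ contain the behavioral trajectories up to their stage-$h$ actions, and let $\mathcal F_{H+1}$ contain them entirely. If a triple has $n'\ge n$ visits, then given $\mathcal F_h$ the variable $Z_h$ is an average of $n'$ independent copies of $Y$. Hence $\mathbb E[e^{n\beta Z_h}|\mathcal F_h]\le1$. Outside $\mathcal Z$, concavity gives $Z_h\le0$.

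Let $I_h$ indicate that all triples of $\mathcal Z$ at stages $h,\dots,H$ have at least $n$ visits. By Jensen's inequality,
$$e^{n\beta X_h(s)}\le\sum_ae^{n\beta Z_h(s,a)}\sum_{s'}\widehat q_h(s'|s,a)\,e^{n\beta X_{h+1}(s')}.$$
The stage-$h$ counts are $\mathcal F_h$-measurable, while $Z_h$ and $\widehat q_h$ are $\mathcal F_{h+1}$-measurable. Conditioning first on $\mathcal F_{h+1}$, backward induction gives $\mathbb E[I_he^{n\beta X_h(s)}|\mathcal F_h]\le A^{H+1-h}$. The claim follows from Markov's inequality. ∎

*Proof of Theorem 8(a).* **Reduction to finitely many models.** Let $\mathcal Q\subseteq[p]$ contain the models that send all uncovered pairs of each stage to a single state. Then $|\mathcal Q|\le S^H$. By backward induction, both extrema in (1) are attained in $\mathcal Q$: one chooses a state of largest or smallest next value. On $\mathcal E$, the algorithm likewise computes the extrema of $J^*(r;\widehat q)$ over $q\in\mathcal Q$.

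It is enough to compare $V_h=V^*_h(\cdot;q,r)$ and $\widehat V_h=V^*_h(\cdot;\widehat q,r)$ at the initial state, uniformly over $r$ and $q\in\mathcal Q$.

**Decomposition into scales.** Let $L=\lfloor\log_2H\rfloor+1$ and $\eta=\epsilon/(34LH)$. Round $V_h$ toward zero to a multiple of $\eta$, and call the result $V^0_h$. Call $h$ a *$j$-checkpoint* if $2^j$ divides $H+1-h$. For $0\le j\le L$, define backward in time
$$V^j_h=\begin{cases}V^0_h&\text{if $h$ is a $j$-checkpoint,}\\ \max_aq_hV^j_{h+1}(\cdot,a)&\text{otherwise.}\end{cases}$$
Then $V^L\equiv0$ and $|V^j_h|\le H$. Each omitted reward changes a value by at most one, so $|V^j_h-V_h|\le2^j$.

For $j<L$, the increments $W^j_h=V^j_h-V^{j+1}_h$ sum to $V^0_h$ and satisfy $|W^j_h|\le3\cdot2^j$. Given $q$, the sequence $W^j$ is determined by $V^0$ at the $j$-checkpoints. As $r$ varies, it therefore takes at most $(3H/\eta)^{SH/2^j}$ values.

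Let $k^j_h=3\cdot2^j$ at $j$-checkpoints and $k^j_h=0$ elsewhere. For every action,
$$q_hV^j_{h+1}(s,a)\le V^j_h(s)+k^j_h,\qquad\text{and}\qquad\sum_{h\le H}k^j_h\le3H.\tag{6}$$
At a checkpoint, the first inequality follows from $q_hV^j_{h+1}\le q_hV_{h+1}+2^j\le V_h+1+2^j\le V^j_h+2+2^j$. Elsewhere it holds by definition.

**A monotone concave potential.** Let $\psi_j(w)=\sqrt{4^j+w^2}$. With $v^L=0$, define
$$\Gamma(v^0,\dots,v^{L-1})=\sum_{j<L}\big[2v^j-\psi_j(v^j-v^{j+1})\big].$$
All partial derivatives of $\Gamma$ lie in $[0,4]$. Writing $\mathbf V_h=(V^j_h)_{j<L}$ and $k_h=\sum_{j<L}k^j_h$, we obtain from (6)
$$\Gamma(q_h\mathbf V_{h+1}(s,a))\le\Gamma(\mathbf V_h(s))+4k_h.\tag{7}$$

Fix $\sigma\in\{\pm1\}$ and let $F_j(w)=(\sigma+2\eta(j+1))w-\eta\psi_j(w)$. Then
$$\sum_{j<L}F_j(v^j-v^{j+1})=\sigma v^0+\eta\Gamma(v).\tag{8}$$
Each $F_j$ is $2$-Lipschitz, and $F_j''\le-\eta2^{-j}/32$ for $|w|\le3\cdot2^j$. Let $Z^j_h$ and $X^j_h$ be the quantities of Lemma 9 for $F_j$, $W^j$ and $B=2^j$.

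**Error recursion.** Define $D_h=\sigma(\widehat V_h-V^0_h)-\eta\Gamma(\mathbf V_h)$. At state $s$, choose $a$ optimal under $\widehat q$ if $\sigma=1$, and optimal under $q$ if $\sigma=-1$. In both cases the reward cancels, and
$$\sigma(\widehat V_h-V^0_h)(s)\le\sigma(\widehat q_h\widehat V_{h+1}-q_hV^0_{h+1})(s,a)+2\eta .$$
By (8),
$$\sigma(\widehat q_h\widehat V_{h+1}-q_hV^0_{h+1})=\widehat q_hD_{h+1}+\sum_jZ^j_h+\eta\Gamma(q_h\mathbf V_{h+1}).$$
Combining these two relations with (7) gives
$$D_h(s)\le\Big(\widehat q_hD_{h+1}+\sum_jZ^j_h\Big)(s,a)+\eta(4k_h+2).$$

Since $D_{H+1}=-\eta\Gamma(0)$, backward induction and (6) yield
$$D_1(s_0)\le-\eta\Gamma(0)+\sum_jX^j_1(s_0)+\eta(12LH+2H).$$
Also $\Gamma(\mathbf V_1)-\Gamma(0)\le2LH$ and $|V^0_1-V_1|\le\eta$. Therefore
$$\sigma(\widehat V_1-V_1)(s_0)\le\sum_jX^j_1(s_0)+17\eta LH=\sum_jX^j_1(s_0)+\epsilon/2 .$$

**Union bound.** Apply Lemma 9 to every $q\in\mathcal Q$, every $\sigma$ and $j$, and every possible sequence $W^j$, with
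$$x=SH2^{-j}\log(3H/\eta)+H\log S+\log(4L/\delta).$$
We have $\sum_{j<L}2^j<2H$. So on $\mathcal E$, outside an event of probability $\delta/2$, the following holds for all $r,q,\sigma$:
$$\sum_jX^j_1(s_0)\le\frac{256H}{n\eta}\Big(LS\log\frac{3H}\eta+2H\log(SA)+2\log\frac{4L}\delta\Big).$$
The right side is at most $\epsilon/2$ for some $n=\widetilde O(H^2(S+H+\log(1/\delta))/\epsilon^2)$. By Chernoff's bound, $\mathbb P(\mathcal E)\ge1-\delta/2$ once $\tau^bd_{\min}\ge2n+8\log(2SAH/\delta)$. ∎

*Proof of Theorem 8(b).* We use two families indexed by $z\in\{\pm1\}^M$, with rewards $r_x$ indexed by $x\in\{\pm1\}^M$. They are modeled on constructions of Jin et al. (2020a) and Yin et al. (2021). The actions are $\pm1$, the expert always plays $-1$, and $\pi^b$ is uniform after the first stage. Let $\alpha\in(0,\frac12]$.

**First family.** Let $M=\lfloor(S-1)/2\rfloor$ and $B=H-1$. From $s_0$, action $-1$ leads uniformly to the absorbing states $(i,b)\in[M]\times\{\pm1\}$. Action $+1$, which $\pi^b$ plays with probability $\rho$, leads to $(i,b)$ with probability $(1+\alpha bz_i)/(2M)$. The reward $r_x$ is $bx_i$ in state $(i,b)$ and zero elsewhere.

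**Second family.** Let $M=\lfloor(H-1)/2\rfloor$ and $B=M/2$. From $s_0$, action $-1$ leads uniformly to two absorbing states $b=\pm1$. Action $+1$, which $\pi^b$ plays with probability $4\rho$, leads to a waiting state.

At stage $i+1$, for $i\in[M]$, the waiting state is left with probability $1/(2M+1-i)$. On leaving it under action $a$, the next state is $b$ with probability $(1+\alpha abz_i)/2$. After stage $M+1$ the waiting state is absorbing. Given entry, each exit time has probability $1/(2M)$.

The reward $r_x$ is $b$ in state $b$ at stages $M+2,\dots,2M+1$. It is $-1$ for playing $a\ne x_i$ in the waiting state at stage $i+1$, and zero otherwise. Deviating from $x_i$ costs $1$ and gains at most $2\alpha\le1$, so following $x$ is optimal in the waiting state.

**Information bound.** In both families all reachable triples are covered, $d_{\min}=\rho$, $M\ge12$, $B\ge H/8$, and
$$\mathcal C^b(r_x)=\mathcal C^w(r_x)=\alpha B\max\{\langle x,z\rangle,0\}/M .$$
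Set $\alpha=4\epsilon/B\le\frac12$ and draw $z$ uniformly. Let $\widehat x$ maximize the algorithm's estimate of $\mathcal C^w(r_x)$. By the PAC property, $\langle\widehat x,z\rangle\ge M/2$ with probability at least $3/4$. If the data came from the model with $\alpha=0$, this event would have probability at most $e^{-M/8}$, by Hoeffding's inequality.

The KL divergence from that model is zero for an expert trajectory and at most $4\rho\alpha^2$ for a behavioral one. By data processing,
$$4\rho\alpha^2\tau^b\ge\frac34\cdot\frac M8-\log2\ge\frac M{32}.$$
Hence $\tau^b\ge cMH^2/(\rho\epsilon^2)$. Taking the harder of the two families proves the claim. ∎

## 6 Discussion

**Other notions of compatibility.** Lazzati et al. (2025) propose to look for a new offline notion suited to Linear MDPs. Theorem 3 constrains every such attempt. A notion that equals $\mathcal C$ whenever $\mathcal C$ is identified cannot be learned at a cost independent of $S$. A scalable confidence interval must sometimes have width of order $H$ when infinite data would leave no uncertainty.

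**Forward RL.** In the proof of Theorem 3, the uncovered action is better or worse than the covered ones by at least $\gamma(H-1)/2$, according to $\sigma$. A policy with suboptimality below $\gamma(H-1)/4$ therefore reveals $\sigma$. The same lower bound thus holds for offline policy learning with a known reward, although the optimal policy is identified.

**Suboptimal experts.** The set $[p]$ is convex, so the consistent values of $\mathcal C(r)$ fill the interval $[\mathcal C^b(r),\mathcal C^w(r)]$. The least and greatest distances from its points to a prescribed suboptimality range are $1$-Lipschitz in the endpoints. Our upper bounds therefore also cover the suboptimal-expert setting of Lazzati et al. (2025).

## 7 Related Work

**Offline IRL.** Lazzati et al. (2024a) study the tightest learnable inner and outer approximations of the feasible set in tabular MDPs. Lazzati et al. (2024b) introduce compatibility in the online setting. The closest work is Lazzati et al. (2025), from which we take the offline targets and the tabular algorithm.

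**Offline RL with linear features.** Guarantees that do not depend on $S$ are known when the relevant feature directions are covered (Duan et al., 2020; Jin et al., 2021). The lower bound of Wang et al. (2021) concerns linear value functions and rests on error amplification over the horizon. Ours holds for linear transitions, already at horizon two.

**Mixtures and property estimation.** Lemma 2 is related to separability conditions in nonnegative matrix factorization (Donoho and Stodden, 2003). The one-stage lattice case is the identification problem of Cross and Manski (2002). The $S/\log S$ barrier in property estimation is due to Valiant and Valiant (2011), and our use of Poissonization and Chebyshev polynomials follows Wu and Yang (2019). Constants that are independent of the number of blocks, as in Lemma 7, appear for integer programs in Santos and Sturmfels (2003).

**Guarantees for all rewards.** Yin and Wang (2021) obtain the offline rate $H^2S/(\epsilon^2d_{\min})$ for stage-independent transitions. For stage-dependent transitions, Lemma 1 of Ménard et al. (2021) gives $H^3S/\epsilon^2$ samples per triple. Uniform evaluation of deterministic policies has a bound of the same order (Yin et al., 2021). Theorem 8 shows that stage dependence does not increase the offline cost of estimating optimal values when $S\ge H$. Online, stage dependence does cost a factor $H$ (Lazzati et al., 2024b; Ridel and Cohen, 2026).

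Related multiscale ideas include chaining over reward increments (Wang, 2026) and a dyadic decomposition of value iterates in time-homogeneous MDPs (arXiv:2612.20059).

## 8 Conclusion

Partial coverage can raise the cost of learning a quantity that it leaves fully identifiable. With simplex features, it introduces a dependence on the number of states exactly when the covered subspace is not a lattice. In tabular MDPs it has no additional price, and the existing plug-in algorithm is minimax optimal in $\tau^b$ up to logarithmic factors.

**Limitations.** The dichotomy is proved for simplex features, and its hard case has a gap of $\log S$. The polynomial factors in Theorem 5 are not optimized, and we do not claim that its algorithm runs in polynomial time.

**Future Directions.** It remains to find the analogue of the lattice condition for general feature polytopes, and to describe the narrowest valid intervals that can be learned when it fails.

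## References

- P. Cross and C. Manski. Regressions, short and long. *Econometrica*, 2002.
- D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*, 2003.
- Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020a.
- C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020b.
- Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- F. Lazzati, M. Mutti, and A. M. Metelli. Offline inverse RL: New solution concepts and provably efficient algorithms. *ICML*, 2024a.
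- F. Lazzati, M. Mutti, and A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*, 2024b.
- F. Lazzati, M. Mutti, and A. M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- A. M. Metelli, G. Ramponi, A. Concetti, and M. Restelli. Provably efficient learning of transferable rewards. *ICML*, 2021.
- A. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- F. Santos and B. Sturmfels. Higher Lawrence configurations. *J. Combin. Theory Ser. A*, 2003.
- G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
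- R. Wang, D. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
- L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.
- M. Yin, Y. Bai, and Y.-X. Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*, 2021.
- M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*, 2021.
- *Optimal model-free sample complexity for time-homogeneous MDPs.* arXiv:2612.20059, 2026.
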